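# Brackets make the probability of an algebraic expression hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symbolic regression, an expression is a class of strings that describe the same family of functions as their generic constants vary. Primožič, Todorovski and Petković calculated and approximated its probability for linear, polynomial and rational grammars, and asked for an algorithm for the grammar with four arithmetic operators. We show that efficient relative approximation already fails when one rule, allowing brackets, is added to their polynomial grammar. For every choice of positive rule probabilities there is a $\delta>0$ such that approximating the probability of the expression given by a string $w$ within a factor $2^{\delta|w|}$ is $\Pi_2^p$-hard under randomized reductions. This is optimal up to the value of $\delta$. For the four-operator grammar, the same task is $\forall\exists\mathbb R$-hard under randomized reductions when the constants are real, and is algorithmically unsolvable when they are rational. All the lower bounds hold with one variable.

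## 1. Introduction

A probabilistic context-free grammar (PCFG) is a convenient prior for symbolic regression [1]. It generates strings such as $\mathtt{c+cx}$, in which each occurrence of $\mathtt c$ is a separate constant to be fitted to data. Many strings describe the same family of functions. The prior probability of a model is therefore the probability $P([w])$ of a whole equivalence class of strings.

Primožič, Todorovski and Petković [2] introduced the problem of calculating $P([w])$. Using Richardson's theorem on elementary functions, they proved it undecidable when the grammar is part of the input. They then gave exact and approximate algorithms for three grammars, which generate linear, polynomial and rational expressions. They asked how far the positive results extend, and singled out the grammar with four operators and generic constants.

For use as a prior, even a rough estimate of the order of magnitude of $P([w])$ would be valuable, and related problems give some reason for hope. The probability of a single string can be approximated in polynomial time [3], and so can, with randomization, the number of strings of a given length in a context-free language [4]. In practice, equivalent strings are detected by simplification [5, 6]. We know of no published lower bound on approximating $P([w])$ for a fixed arithmetic grammar.

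This article proves such bounds. Its first contribution concerns the equivalence relation. Equivalence to $c+cx+\dots+cx^d$ is $\Pi_2^p$-hard for the polynomial grammar of [2] extended with brackets. For arbitrary strings built from $+$, $\cdot$, $\mathtt x$ and real generic constants, equivalence is $\forall\exists\mathbb R$-complete.

The second and main contribution carries these bounds over to approximation within a factor $2^{\delta|w|}$, using randomized reductions. The grammar is fixed. It can be any expression-generating PCFG with positive rule probabilities that derives the strings just described. A factor $2^{O(|w|)}$ is achieved by always answering $1$, so only the constant in the exponent can be improved. By contrast, we show that the three grammars of [2], with fixed rational rule probabilities, admit relative error $2^{-j}$ in time polynomial in $|w|+j$.

Several earlier ideas are related to the proofs. Stockmeyer and Meyer [7] located the equivalence of integer expressions with sum and union at the second level of the polynomial hierarchy. Surjectivity problems for algebraic circuits appear at the second level of its real analogue [8, 9]. Our strings have no union and cannot use a constant twice, so both features must be simulated. The construction in Section 4.1 adapts the idea of Greibach's theorem [10], and the counting in Section 4.3 is an incompressibility argument [11].

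Section 2 fixes the grammars and notation. Section 3 treats equivalence. Section 4 proves the lower bounds on approximation and compares them with upper bounds. Section 5 lists the remaining questions.

## 2. Grammars with brackets

Throughout, the generic constants range over a subfield $\mathbb F$ of $\mathbb C$, and the variable $x=x_1$ takes infinitely many values. Every rule of a PCFG has positive probability.

**Definition 2.1** ([2])**.** For a string $w$ of an expression-generating grammar, $\Phi(w)$ is the set of functions obtained by replacing the occurrences of $\mathtt c$, independently, with elements of $\mathbb F$. We write $v\sim w$ if $\Phi(v)=\Phi(w)$, and put $P([w])=\sum_{v\sim w}P(v)$.

The *polynomial grammar with brackets* is

$$E\to E+\mathtt cV\mid \mathtt c,\qquad V\to VF\mid F,\qquad F\to \mathtt x_1\mid\dots\mid \mathtt x_n\mid (E).$$

Without its last rule, it is the polynomial grammar of [2]. We denote its language for $n=1$ by $L_{\rm br}$. The *four-operator grammar* is

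$$E\to E+F\mid E-F\mid F,\qquad F\to F\cdot T\mid F/T\mid T,\qquad T\to (E)\mid \mathtt c\mid \mathtt x_1\mid\dots\mid\mathtt x_n.$$

We denote by $L_{\rm ar}$ the set of its strings that use only $+$, $\cdot$, brackets, $\mathtt c$ and $\mathtt x$.

For strings in $L_{\rm br}$ or $L_{\rm ar}$, we regard $\Phi(w)$ as a subset of $\mathbb F[x]$. Since the constants are independent, sums and products of strings correspond to elementwise sums and products of these sets. We write $\mathcal P_d$ for the space of polynomials of degree at most $d$, and $f_i$ for the coefficient of $x^i$ in $f$.

We use one shorthand for both languages. The power $x^i$ stands for a product of $i$ symbols $\mathtt x$. In $L_{\rm ar}$, multiplication signs are inserted where needed. In $L_{\rm br}$, a summand such as $x^i(u)(v)$ receives the leading $\mathtt c$ that the grammar requires. This does not change its family, because $\Phi(u)$ is closed under scalar multiplication for every $u\in L_{\rm br}$. In either language, the Horner strings

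$$h_0=c,\qquad h_{d+1}=c+x(h_d)$$

satisfy $\Phi(h_d)=\mathcal P_d$ and $|h_d|=6d+1$.

**Example 1.** Let $w=c+x(c+cx)(c+cx^2)+cx^4$. The coefficients $f_0$ and $f_4$ are free, while $(f_1,f_2,f_3)=(ab,\,a'b,\,ab')$ for arbitrary $a,a',b,b'$. Hence $\Phi(w)$ contains every $f\in\mathcal P_4$ with $f_1\ne0$. When $f_1=0$, it contains $f$ exactly if $f_2=0$ or $f_3=0$. A vanishing product thus acts as a disjunction.

**Lemma 2.2.** *For every expression-generating PCFG $G$ there is an integer $\kappa\ge1$ such that $2^{-\kappa|w|}\le P(w)\le P([w])\le 1$ for all nonempty $w\in L(G)$.*

*Proof.* Take a parse tree of $w$ with the fewest nodes. Its subtrees that derive the empty string have bounded size. No node has a proper descendant with the same label and the same derived string. The tree therefore uses $O(|w|)$ rules, each with probability at least a fixed positive number. ∎

An algorithm *approximates $P([w])$ within a factor $\alpha$* if it returns a rational number between $P([w])/\alpha$ and $\alpha P([w])$. By Lemma 2.2, the factor $2^{\kappa|w|}$ is trivial.

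### 2.1. The problems we reduce from

The problem $\forall\exists$-SAT asks whether a Boolean sentence

$$\forall y_1\dots y_k\ \exists y_{k+1}\dots y_N:\ C_1\wedge\dots\wedge C_J \tag{1}$$

is true, where the $C_j$ are clauses. It is $\Pi_2^p$-complete [12].

The problem $\forall\exists(\mathbb F)$ asks whether a first-order sentence with quantifier prefix $\forall^*\exists^*$ is true in $\mathbb F$. The language is that of rings, with the order added when $\mathbb F=\mathbb R$. This problem is $\Pi_2^p$-hard for every field, since the quantifiers can be restricted to $\{0,1\}$. The class $\forall\exists\mathbb R$ consists of the problems that reduce to $\forall\exists(\mathbb R)$ in polynomial time [9]. Koenigsmann [13] proved that $\forall\exists(\mathbb Q)$ is undecidable.

## 3. Equivalence of strings

We now construct strings whose family is all of $\mathcal P_d$ exactly when a given sentence is true.

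### 3.1. Polynomial grammar with brackets

**Theorem 3.1.** *From a sentence (1), one can construct in polynomial time a polynomially bounded integer $d\ge1$ and a string $u\in L_{\rm br}$ such that $\Phi(u)\subseteq\mathcal P_d$, with equality if and only if the sentence is true.*

*Proof.* Put $M=N+J$ and $d=10M(k+1)$. We call the following exponents *marked*:

$$1,\dots,N;\qquad z_i=2M+i,\quad g_i=10Mi\quad(1\le i\le k);\qquad \gamma_j=2M+N+j\quad(1\le j\le J).$$

They are distinct, and each is either at most $3M$ or a multiple of $10M$.

Let $Q_i$ consist of the $\gamma_j$ with $y_i\in C_j$, together with $z_i$ if $i\le k$. Let $R_i$ consist of the $\gamma_j$ with $\neg y_i\in C_j$, together with $g_i$ if $i\le k$. Giving names to the generic constants, define

$$A_i=a_i+\sum_{q\in Q_i}a_{i,q}\,x^{q-i},\qquad B_i=b_i+\sum_{r\in R_i}b_{i,r}\,x^{r-i}+b_i^*\,x^{g_i-z_i},$$

where the last summand is present only for $i\le k$. The string is

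$$u=c+\sum_{\substack{1\le e\le d\\ e\text{ unmarked}}}c\,x^e+\sum_{i=1}^N x^i(A_i)(B_i).$$

Expand $x^iA_iB_i$. The products $a_ib_i$, $a_{i,q}b_i$, $a_ib_{i,r}$ and $a_{i,z_i}b_i^*$ occur at the exponents $i$, $q$, $r$ and $g_i$, respectively. All other products occur at unmarked exponents below $d$:

- $a_{i,q}b_{i,\gamma_j}$ occurs at $q+\gamma_j-i$, which is strictly between $3M$ and $6M$.
- $a_{i,q}b_{i,g_i}$, $a_ib_i^*$ and $a_{i,\gamma_j}b_i^*$ occur at $g_i+q-i$, $g_i-2M$ and $g_i+\gamma_j-z_i$. Each is at a positive distance less than $3M$ from $g_i$.

The unmarked coefficients are free. Hence $f\in\mathcal P_d$ belongs to $\Phi(u)$ if and only if the following system is solvable:

$$
\begin{aligned}
f_i&=a_ib_i &&(1\le i\le N),\\
f_{z_i}&=a_{i,z_i}b_i,\qquad f_{g_i}=a_ib_{i,g_i}+a_{i,z_i}b_i^* &&(1\le i\le k),\\
f_{\gamma_j}&=\sum_{i:\,y_i\in C_j}a_{i,\gamma_j}b_i+\sum_{i:\,\neg y_i\in C_j}a_ib_{i,\gamma_j} &&(1\le j\le J).
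\end{aligned}
$$

Call the literal $y_i$ *available* if $b_i\neq0$, and call $\neg y_i$ available if $a_i\ne0$. The unknowns indexed by $\gamma_j$ occur only in the equation for $f_{\gamma_j}$. That equation is solvable whenever $C_j$ has an available literal. If $f_{\gamma_j}\ne0$, such a literal is also necessary.

Suppose that (1) is true, and let $f\in\mathcal P_d$. For $i\le k$, make $y_i$ true exactly when $f_{z_i}\ne0$, and extend this to a satisfying assignment. Put $(a_i,b_i)=(f_i,1)$ for true $y_i$ and $(a_i,b_i)=(1,f_i)$ for false $y_i$. For $i\le k$, put

$$(a_{i,z_i},\,b_{i,g_i},\,b_i^*)=\begin{cases}(f_{z_i},\,0,\,f_{g_i}/f_{z_i})&\text{if $y_i$ is true,}\\ (0,\,f_{g_i},\,0)&\text{if $y_i$ is false.}\end{cases}$$

The first two lines of the system hold, and every true literal is available. Thus $f\in\Phi(u)$.

Conversely, suppose that $\Phi(u)=\mathcal P_d$, and fix truth values of $y_1,\dots,y_k$. Take $f$ with $f_1=\dots=f_N=0$ and all $f_{g_i}=f_{\gamma_j}=1$. Let $f_{z_i}$ be $1$ for true $y_i$ and $0$ for false $y_i$. Consider a solution of the system.

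If $i\le k$ and $y_i$ is true, then $b_i\ne0$. If $y_i$ is false, then $b_i=0$, since otherwise $a_i=a_{i,z_i}=0$ and so $f_{g_i}=0$. The assignment that makes $y_i$ true exactly when $b_i\ne0$ therefore extends the given one. Since $a_ib_i=0$, it makes every available literal true, and so it satisfies every clause. ∎

### 3.2. Strings with addition and multiplication

In $L_{\rm ar}$, one constant can multiply a fixed polynomial, as in $c\cdot(x+x^2)$. This allows us to encode the arithmetic of $\mathbb F$.

**Theorem 3.2.** *From an instance of $\forall\exists(\mathbb F)$, one can construct in polynomial time a polynomially bounded integer $d\ge1$ and a string $u\in L_{\rm ar}$ such that $\Phi(u)\subseteq\mathcal P_d$, with equality if and only if the sentence is true.*

*Proof.* We pass from the sentence to quadratic equations, then to a multi-affine map, and finally to a string.

*Quadratic equations.* Introduce an existential variable for the value of each term and for the truth value of each subformula. The truth value $\beta$ of an atom $g=0$ is determined by $\beta=1-gv$ and $\beta g=0$, with a new variable $v$. Over $\mathbb R$, an atom $g\ge0$ is first replaced by $g-a=0$, where the added equations $a^2=g^2$ and $a=v'^2$ define $a=|g|$. Negation and conjunction become $1-\beta$ and $\beta\beta'$. Finally, require the truth value of the whole quantifier-free part to be $1$. The sentence now reads

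$$\forall y\in\mathbb F^k\ \exists v\in\mathbb F^N:\quad (v_1,\dots,v_k)=y,\quad Q_1(v)=\dots=Q_J(v)=0. \tag{2}$$

The $Q_j$ have degree at most two and bounded integer coefficients. We discard any that are identically zero.

*A multi-affine map.* Let $B_1,\dots,B_r$ be the following polynomials in $a,b\in\mathbb F^N$. They are the differences $a_i-b_i$, and the $Q_j$ with each quadratic monomial $v_iv_l$ replaced by $a_ib_l$ and each linear monomial $v_i$ by $a_i$. Each $B_j$ is nonzero, affine in $a$ and affine in $b$. Their common zeros are the pairs $(v,v)$ with all $Q_j(v)=0$.

For $z\in\mathbb F^r$ and a $(k+r)\times r$ matrix $\Theta$, put

$$e=\big(z_jB_j(a,b)\big)_{j=1}^r,\qquad \Psi(a,b,z,\Theta)=\big((a_1,\dots,a_k,z)+\Theta e,\ e\big)\in\mathbb F^m,$$

where $m=k+2r$. The map $\Psi$ is affine in each of its four blocks of variables. We claim that it is onto exactly when (2) holds.

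Every point $(\xi,\eta)$ with $\eta\ne0$ is attained. Indeed, $\mathbb F$ is infinite, so we can choose $(a,b)$ with all $B_j(a,b)\neq0$. We then choose $z$ so that $e=\eta$, and $\Theta$ so that the first component is $\xi$.

If (2) holds, every point $(y,z,0)$ is attained by taking $a=b=v$. Conversely, a preimage of $(y,(1,\dots,1),0)$ has $e=0$. Hence it has $(a_1,\dots,a_k)=y$ and all $z_j=1$, and so all $B_j(a,b)=0$. This proves the claim.

*The string.* Write the variables of block $\nu\in\{0,1,2,3\}$ as $\xi_{\nu,1},\dots,\xi_{\nu,n_\nu}$, and put $\xi_{\nu,0}=1$. Then

$$\Psi=\sum_{I=(i_0,\dots,i_3)}\xi_{0,i_0}\xi_{1,i_1}\xi_{2,i_2}\xi_{3,i_3}\,\psi_I$$

for vectors $\psi_I\in\mathbb Z^m$ with bounded entries. Let $K=2m+\max_\nu n_\nu+2$ and $d=K^4$. Following Kronecker's substitution, put

$$A_\nu=x^{K^\nu}+\sum_{i=1}^{n_\nu}c\,x^{(i+1)K^\nu},$$

and identify the $i$-th constant of $A_\nu$ with $\xi_{\nu,i}$. In $A_0A_1A_2A_3$, the product indexed by $I$ is the coefficient at the exponent $e_I=\sum_\nu(i_\nu+1)K^\nu$. These exponents are distinct and lie strictly between $2m$ and $d$.

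Let $\varepsilon_1,\dots,\varepsilon_m$ be the standard basis of $\mathbb F^m$. Define a linear surjection $\lambda:\mathcal P_d\to\mathbb F^m$ by

$$\lambda(x^i)=\varepsilon_i,\quad \lambda(x^{m+i})=-\varepsilon_i\quad(1\le i\le m),\qquad \lambda(x^{e_I})=\psi_I,$$

and by $\lambda=0$ on the other monomials. Then $\lambda(A_0A_1A_2A_3)=\Psi$.

For $m<j\le d$, split $\lambda(x^j)=\theta^+-\theta^-$ into its positive and negative parts, and put

$$\rho_j=x^j+\sum_{i=1}^m\big(\theta_i^-x^i+\theta_i^+x^{m+i}\big).$$

The polynomials $1,\rho_{m+1},\dots,\rho_d$ lie in $\ker\lambda$. They have distinct degrees, because $\rho_{m+i}=x^{m+i}+x^i$ for $i\le m$ and $\deg\rho_j=j$ for $j>2m$. There are $d+1-m$ of them, so they form a basis of $\ker\lambda$.

Each $\rho_j$ has bounded nonnegative integer coefficients and no constant term. It can thus be written as a sum of powers of $\mathtt x$, with repetitions. The string

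$$u=(A_0)(A_1)(A_2)(A_3)+c+\sum_{j=m+1}^d c\,(\rho_j)$$

has polynomial length, and $\Phi(u)=\lambda^{-1}(\operatorname{im}\Psi)$. This set is $\mathcal P_d$ exactly when $\Psi$ is onto. ∎

**Corollary 3.3.** *Deciding $v\sim w$ is $\Pi_2^p$-hard on $L_{\rm br}$. On $L_{\rm ar}$, it is $\forall\exists\mathbb R$-complete for $\mathbb F=\mathbb R$ and undecidable for $\mathbb F=\mathbb Q$.*

*Proof.* For the lower bounds, ask whether $u\sim h_d$. For membership in $\forall\exists\mathbb R$, note that all polynomials in $\Phi(v)\cup\Phi(w)$ have degree at most $|v|+|w|$. The inclusion $\Phi(v)\subseteq\Phi(w)$ therefore says that for all constants of $v$ there are constants of $w$ giving the same values at $0,1,\dots,|v|+|w|$. The two inclusions together form a $\forall\exists$ sentence of polynomial length. ∎

**Note 1.** As in [2, Theorem 4.2], we can form the grammar $S\to u\ [\frac12]\mid h_d\ [\frac12]$. Then $P([h_d])$ is $1$ or $\frac12$, according to the truth of the sentence. When the grammar is part of the input, additive error below $\frac14$ is thus already hard under deterministic reductions. The next section deals with a fixed grammar, which we cannot tailor to the sentence.

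## 4. Approximating the probability of an expression

We say that a decision problem *reduces randomly* to an approximation problem if a randomized polynomial-time procedure, using one approximate value, accepts every true instance and rejects every false instance with probability at least $0.99$.

**Theorem 4.1.** *Let $G$ be a fixed expression-generating PCFG with positive rule probabilities. There is a $\delta>0$, depending on $G$, with the following properties.*

1. *If $L_{\rm br}\subseteq L(G)$, then $\forall\exists$-SAT reduces randomly to approximating $P([w])$ within a factor $2^{\delta|w|}$.*
2. *If $L_{\rm ar}\subseteq L(G)$, then $\forall\exists(\mathbb F)$ reduces randomly to the same task.*

The other strings of $G$ are unrestricted. They may contain more variables, division or elementary functions. We record the consequences before proving the theorem.

**Corollary 4.2.** *In either case of Theorem 4.1, no bounded-error randomized polynomial-time algorithm achieves the factor $2^{\delta|w|}$ unless $\mathsf{NP}=\mathsf{RP}$. None achieves it with an $\mathsf{NP}$ oracle unless the polynomial hierarchy collapses. In the second case with $\mathbb F=\mathbb Q$, no algorithm achieves it, whatever its running time.*

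*Proof.* The first kind of algorithm would give $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. The second would give $\Pi_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}\subseteq\Sigma_2^p/\mathrm{poly}$, which collapses the hierarchy [14]. For the last claim, running the reduction on all its finitely many random choices would decide $\forall\exists(\mathbb Q)$. ∎

Every $\#\mathsf P$ function can be approximated within a factor $2$ in randomized polynomial time with an $\mathsf{NP}$ oracle [15]. Unless the hierarchy collapses, our problem is therefore harder than approximate counting for $\#\mathsf P$.

### 4.1. Hiding one expression behind another

The following construction combines two strings $u$ and $v$. It erases $v$ if $\Phi(u)=\mathcal P_d$, and otherwise retains all of $\Phi(v)$.

**Lemma 4.3.** *Let $u$ and $v$ both belong to $L_{\rm br}$ or both to $L_{\rm ar}$. Suppose that $\Phi(u)\subseteq\mathcal P_d$ and $\Phi(v)\subseteq\mathcal P_D$, where $1\le d\le D$. One can construct in polynomial time a string $W(u,v)$ of the same language, of length $|u|+|v|+O(D)$, such that:*

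1. *If $\Phi(u)=\mathcal P_d$, then $W(u,v)\sim h_{2D+3d+4}$.*
2. *If $\Phi(u)\ne\mathcal P_d$, then, for fixed $u$, $d$ and $D$, the family $\Phi(W(u,v))$ determines $\Phi(v)$.*

*Proof.* Define

$$
\begin{aligned}
W(u,v)={}&c+x^2(h_{d-1})+x^{2d+D+4}(h_{d+D})+x^{d+2}(v)+x^{d+D+3}(u)\\
&+x\big(c+x^{d+1}(h_D)\big)\big(c+x^{d+D+2}(h_d)\big).
\end{aligned}
$$

The summand on the second line takes the values

$$ab\,x+x^{d+2}\,bA+x^{d+D+3}\,aB+x^{2d+D+4}AB,$$

where $a,b\in\mathbb F$, $A\in\mathcal P_D$ and $B\in\mathcal P_d$. In particular, $\Phi(W(u,v))\subseteq\mathcal P_{2D+3d+4}$.

For $f$ in this space, let $f'\in\mathcal P_D$ be formed by the $D+1$ coefficients starting at $x^{d+2}$. Let $f''\in\mathcal P_d$ be formed by the next $d+1$ coefficients. The first three summands of $W(u,v)$ make every coefficient outside $f_1$, $f'$ and $f''$ free. Hence $f\in\Phi(W(u,v))$ exactly when some $a,b,A,B$ satisfy

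$$ab=f_1,\qquad f'-bA\in\Phi(v),\qquad f''-aB\in\Phi(u).$$

The second condition can always be met if $b\ne0$, and the third if $a\neq0$. So all three can be met when $f_1\ne0$. When $f_1=0$, one of $a,b$ must vanish, and the other can be taken to be $1$. It follows that

$$f\in\Phi(W(u,v))\iff f_1\ne0\ \text{ or }\ f'\in\Phi(v)\ \text{ or }\ f''\in\Phi(u). \tag{3}$$

The first assertion is now immediate. For the second, fix $f_1=0$ and some $f''\in\mathcal P_d\setminus\Phi(u)$. Then (3) becomes a test for $f'\in\Phi(v)$. ∎

### 4.2. Many expressions of low degree

In the first case of Lemma 4.3, the probability is at least $2^{-O(D)}$. To obtain a gap, we need far more inequivalent choices of $v$ than the reciprocal of this bound, while keeping $|v|$ linear in $D$.

**Lemma 4.4.** *Let $\ell,t\ge1$ and $D=t(4\ell+1)-1$. In either language, one can assign in polynomial time a string $v$ to each $t$-tuple of permutations of $\{1,\dots,\ell\}$, so that $\Phi(v)\subseteq\mathcal P_D$, $|v|=O(\ell^2t)$, and different tuples give inequivalent strings.*

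*Proof.* For a permutation $\pi$, put

$$s_\pi=c+\sum_{i=1}^{\ell}x^i\big(c+cx^{\ell}\big)\big(c+cx^{2\ell+\pi(i)-i}\big).$$

The $i$-th product uses the exponents $i$, $\ell+i$, $2\ell+\pi(i)$ and $3\ell+\pi(i)$. These quadruples partition $\{1,\dots,4\ell\}$. The four coefficients of each product form an arbitrary $2\times2$ matrix of rank at most one. Thus

$$\Phi(s_\pi)=\{f\in\mathcal P_{4\ell}:\ f_if_{3\ell+\pi(i)}=f_{\ell+i}f_{2\ell+\pi(i)}\text{ for }1\le i\le\ell\}.$$

For $1\le i,j\le\ell$, the polynomial $x^i+x^{3\ell+j}$ lies outside this set exactly when $j=\pi(i)$. So $\Phi(s_\pi)$ determines $\pi$.

To a tuple $(\pi_1,\dots,\pi_t)$, assign

$$v=s_{\pi_1}+x^{4\ell+1}\Big(s_{\pi_2}+x^{4\ell+1}\big(\cdots+x^{4\ell+1}(s_{\pi_t})\cdots\big)\Big).$$

Its family is the Cartesian product of the nonempty families $\Phi(s_{\pi_i})$, placed on consecutive blocks of coefficients. It therefore determines every $\pi_i$. ∎

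### 4.3. The reduction

*Proof of Theorem 4.1.* Take $\kappa$ from Lemma 2.2. Since $\log_2\ell!$ grows faster than $\ell$, we can fix $\ell$ such that

$$\mu=\lfloor\log_2\ell!\rfloor\ge600\,\kappa\ell.$$

Also fix a set of $2^\mu$ permutations of $\{1,\dots,\ell\}$. These choices depend only on $G$.

Given a sentence, construct $u$ and $d$ by Theorem 3.1 or Theorem 3.2, and put $t=\max(|u|,d)$. Draw $t$ permutations uniformly and independently from the fixed set. Let $v$ and $D$ be given by Lemma 4.4, and let $w=W(u,v)$. We have $d\le D<5\ell t$, and $|w|\le Ct$ for a constant $C$ that depends only on $G$.

If the sentence is true, then $w$ is equivalent to $h_{2D+3d+4}$, whose length is at most $150\,\ell t$. For every random choice,

$$P([w])\ge2^{-150\kappa\ell t}\ge2^{-\mu t/4}. \tag{4}$$

If the sentence is false, the $2^{\mu t}$ possible strings $w$ are pairwise inequivalent. The probabilities of their classes sum to at most $1$, so fewer than $2^{\mu t/2}$ of them exceed $2^{-\mu t/2}$. With probability at least $1-2^{-\mu t/2}>0.99$,

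$$P([w])\le2^{-\mu t/2}. \tag{5}$$

Put $\delta=\mu/(10C)$, so that $2^{\delta|w|}\le2^{\mu t/10}$. An estimate within this factor is at least $2^{-0.35\mu t}$ under (4) and at most $2^{-0.4\mu t}$ under (5). The reduction accepts when the estimate exceeds $2^{-3\mu t/8}$. ∎

### 4.4. Four-operator grammar

Division allows a much wider gap, with an exponent that does not depend on the rule probabilities.

**Theorem 4.5.** *Fix $\epsilon>0$ and positive rule probabilities for the four-operator grammar. A randomized polynomial-time procedure maps an instance of $\forall\exists(\mathbb F)$ to a string $w$ such that:*

1. *If the sentence is true, then $P([w])\ge2^{-|w|^\epsilon}$.*
2. *If it is false, then $P([w])\le2^{-|w|/14}$ with probability at least $0.99$.*

*Proof.* Take $u$ and $d$ from Theorem 3.2. Define the strings

$$v_1=\mathtt x,\qquad v_{2j}=(v_j)\cdot(\mathtt x+\mathtt x)/\mathtt x,\qquad v_{2j+1}=v_{2j}+\mathtt x.$$

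For $t\ge1$ and $2^t\le j<2^{t+1}$, the string $v_j$ denotes the function $jx$ on $x\ne0$. Its length is between $10t$ and $12t+1$.

Draw $j$ uniformly from this range, and form $w=W(u,v_j)$ by the formula in Lemma 4.3, with $D=d$. Choose $t\ge100$, polynomially bounded in the input length, so large that $|w|\le13t$ and $t^\epsilon\ge\kappa(30d+31)$. The family $\Phi(w)$ consists of the polynomials described by (3) with $\Phi(v)=\{jx\}$, restricted to $x\ne0$.

If the sentence is true, then $w\sim(h_{5d+4})\cdot\mathtt x/\mathtt x$. This string has length $30d+31$, so Lemma 2.2 gives the first assertion.

Otherwise, the $2^t$ choices of $j$ give distinct classes. All but a fraction $2^{-t/14}<0.01$ of them have probability at most $2^{-13t/14}\le2^{-|w|/14}$. ∎

The proof is unchanged if $\mathtt x/\mathtt x$ is identified with the constant function $1$. Since $t$ may be taken as large as we wish, $\delta=1/30$ works in Theorem 4.1 for this grammar.

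The theorem also applies to the code length $\mathcal L(w)=-\log_2P([w])$. Using it with $\epsilon/2$, we see that $\forall\exists(\mathbb F)$ reduces randomly to finding a number between $\mathcal L(w)$ and $|w|^{1-\epsilon}\mathcal L(w)$, for any $0<\epsilon<1$. The trivial answer $\kappa|w|$ achieves the ratio $O(|w|)$. Indeed, $[\mathtt c]$ and $[\mathtt x]$ are distinct classes of positive probability, so $\mathcal L(w)$ is bounded below by a positive constant.

### 4.5. Upper bounds

The first part of the next theorem shows that the bracket rule is what causes the hardness. The second shows that, with real constants and exponentially decaying string lengths, an unconditional superpolynomial lower bound would separate $\mathsf P$ from $\mathsf{PSPACE}$.

**Theorem 4.6.** *Let the constants and variables range over $\mathbb R$, and fix positive rational rule probabilities.*

1. *For the linear, polynomial and rational grammars of [2], $P([w])$ can be calculated with relative error $2^{-j}$ in time polynomial in $|w|+j$.*
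2. *For the two grammars of Section 2, the same precision is attainable in polynomial space, provided that the total probability of strings longer than $m$ decreases exponentially in $m$.*

The proviso holds, for instance, when the derivation is a subcritical branching process.

*Proof.* By Lemma 2.2, additive error $2^{-j-\kappa|w|}$ is enough.

For the linear and polynomial grammars, let $p<1$ be the probability of $E\to E+\mathtt cV$. Let $q_1,\dots,q_k$ be the probabilities that $V$ derives the distinct nonconstant monomials of $w$. They are given explicitly in [2, Sections 4.2 and 4.3]. With the usual exponential generating function for surjections, Eq. (3) of [2] becomes

$$P([w])=(1-p)\sum_{i\ge k}p^i\;i!\,[z^i]\prod_{l=1}^k\big(e^{q_lz}-1\big).$$

The factor following $p^i$ is a probability, so the terms with $i>m$ contribute at most $p^{m+1}$. It suffices to take $m=O(|w|+j)$ and multiply $k$ rational power series truncated at degree $m$. This takes polynomial time. For the rational grammar, the probability is a product of two such numbers [2, Lemma 4.3].

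For the second part, enumerate the strings $v$ of length $O(|w|+j)$ and add $P(v)$ whenever $v\sim w$. Both grammars are unambiguous, so $P(v)$ is read off the parse tree. The graph of the function denoted by a string with given constants has an existential definition of linear size: use one variable per subterm, and require every divisor to be nonzero. Thus $v\sim w$ is a real sentence of polynomial size with a bounded number of quantifier alternations. Such sentences are decidable in polynomial space [16]. ∎

## 5. Conclusion

For the polynomial grammar of [2] with rational rule probabilities, the probability of an expression can be approximated to high relative precision in polynomial time. After the rule $F\to(E)$ is added, the best polynomial-time approximation factor is $2^{\Theta(|w|)}$, unless $\mathsf{NP}=\mathsf{RP}$. The same holds for the four-operator grammar. There the problem is $\forall\exists\mathbb R$-hard under randomized reductions for real constants, and unsolvable for rational constants.

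The results have two limits, and each suggests a question. First, the bounds for fixed grammars concern relative error, and the hard instances have very small probabilities. The cost of additive error $\epsilon$, measured as a function of $1/\epsilon$, is not determined here. Second, the reductions use the exact equality of families required by Definition 2.1. It would be useful to know whether approximation becomes easier when two strings are identified as soon as their families have the same closure.
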